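\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\spc}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\prob}[1]{\{\Xi_{\mathrm{sp}},#1\}}

\begin{document}

\title[Direct sums and the third limit]{Computing spectra - On classes closed under direct sums\\ and the threshold for the third limit}
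\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel showed that computing the spectrum of an infinite matrix from its entries takes three limits in general, and two when a known function controls the growth of the resolvent. We determine how far this hypothesis can be weakened. For every norm-bounded class of matrices that is closed under countable direct sums, we find the exact position of the spectral problem in the Solvability Complexity Index hierarchy of general algorithms. Exactly six positions occur. Suppose that the class is also unitarily invariant. Then two limits suffice if and only if the members with any given matrix range share a control function. One limit suffices if and only if the whole class shares a control function and the matrix range determines the spectrum. As an application, consider the contractions with $\|e^{itA}\|\le e^{\omega(|t|)}$, where $\omega$ is non-decreasing and subadditive. Their spectra take two limits if $\int_1^\infty\omega(t)t^{-2}dt<\infty$, and three otherwise.
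\end{abstract}

\maketitle

\section{Introduction}

This paper determines, for a large family of classes of infinite matrices, how many limits are needed to compute the spectrum from the matrix entries. Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel \cite{BCHNS} proved that this number, the Solvability Complexity Index (SCI), is three for the bounded operators on $l^2(\N)$ and two for the self-adjoint ones. They also found two kinds of information that each save a limit. One is a bound on the off-diagonal decay. The other is a \emph{control function} $g$ such that
\begin{equation}\label{eq:g}
\|(A-zI)^{-1}\|^{-1}\ge g(\dist(z,\spc(A))),\qquad z\in\C.
\end{equation}
These conditions are sufficient, and the lower bounds of \cite{BCHNS} are proved one class at a time. This leaves open whether, on some other class, a better algorithm could manage with less. The task of going through all classes is described in \cite[\S 2]{BCHNS} as an infinite classification theory.

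We carry out this classification for every norm-bounded class that is closed under countable direct sums. We call such classes \emph{additive}. Examples are the unitary matrices, the self-adjoint, normal or hyponormal contractions, the doubly stochastic matrices, and the adjacency matrices of graphs with a given degree bound. Unless stated otherwise, algorithms are general algorithms in the sense of \cite{BCHNS}, so the lower bounds do not depend on the operations allowed.

\smallskip\noindent\emph{Resolvent control is necessary:} On an additive class, the spectrum can be computed in two limits with final convergence from below exactly when \eqref{eq:g} holds with a single $g$. Moreover, if the spectrum can be computed in one limit at all, then it can be computed in one limit with every output point certified.

\smallskip\noindent\emph{The role of the matrix range:} For a unitarily invariant additive class, the rest of the classification is decided by Arveson's matrix range. In particular, a third limit is needed exactly when some family of members with the same matrix range has no common control function.

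\smallskip\noindent\emph{Where the third limit appears:} Let $\omega$ be non-decreasing and subadditive. The contractions with $\|e^{itA}\|\le e^{\omega(|t|)}$ are the self-adjoint ones when $\omega=0$, and are all contractions when $\omega(t)=t$. We show that the SCI changes from two to three exactly at Beurling's quasianalyticity condition. For example, let
\[
\omega(t)=t/\log^a(e^a+t),\qquad a>0.
\]
Every operator in the class then has real spectrum. Two limits suffice if $a>1$, and three are needed if $a\le1$.

\section{The main results}

We give a summary here. The notation is recalled in \S\ref{sec:sci} and the precise statements are in \S\ref{sec:main}. The question is the following.
\begin{quote}
\emph{Which properties of a class $\Omega$ decide where the computation of $\spc(A)$, $A\in\Omega$, lies in the SCI hierarchy?}
\end{quote}
Theorem \ref{thm:A} answers this for additive classes. For those that are also unitarily invariant, Theorem \ref{thm:B} gives the answer the following form, provided the spectrum is not the same for all members.
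\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & \multicolumn{2}{c}{Does the matrix range determine the spectrum?}\\
Control functions & \hspace{12mm}Yes\hspace{12mm} & No\\ \hline
one for the whole class & $\Sigma_1^G\setminus\Delta_1^G$ & $\Sigma_2^G\setminus\Delta_2^G$\\
only one for each matrix range & $\Pi_2^G\setminus\Delta_2^G$ & $\Delta_3^G\setminus(\Sigma_2^G\cup\Pi_2^G)$\\
none for some matrix range & impossible & $\Pi_3^G\setminus\Delta_3^G$
\end{tabular}
\end{center}
All five entries occur, see \S\ref{sec:examples}. Theorem \ref{thm:C} is the threshold result for $\omega$. It also shows that the same integral separates one limit from two when the off-diagonal decay is known, provided the permitted bandwidth tends to infinity, however slowly.

\section{Connections to previous work}

\noindent\textbf{\emph{Spectral computations}:} The SCI was introduced by Hansen \cite{Hansen}. The closest work is \cite{BCHNS}, whose upper bounds we use as Theorem \ref{thm:known}. Its lower bounds hide entries far from the diagonal and insert ever longer Jordan blocks, and ours are abstract forms of these two devices. What is new is that, suitably combined, they are the only obstructions on additive classes. Resolvent control also underlies the algorithms of Colbrook and Hansen \cite{CH}. Drysdale, Colbrook and Woodley \cite{DCW} use a local form of it, and prove impossibility results for particular classes that lack it. R\"osler \cite{Rosler} showed that one limit suffices for bounded self-adjoint operators with convex essential spectrum. We know of no earlier necessary and sufficient conditions for a general family of classes.

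\smallskip\noindent\textbf{\emph{Techniques for lower bounds}:} Reductions from problems about arrays of zeros and ones appear in \cite[\S 10.6]{BCHNS}. Their systematic use together with the Borel hierarchy is due to Colbrook \cite{Colbrook}, and we follow that approach.

\smallskip\noindent\textbf{\emph{Matrix ranges}:} These were introduced by Arveson \cite{Arveson}. See \cite{DDSS,PS} for the extent to which they determine an operator, and Hadwin \cite{Hadwin} for the link between completely positive maps and weak closures of unitary orbits. Lemma \ref{lem:order} below is standard.

\smallskip\noindent\textbf{\emph{Quasianalyticity}:} The integral condition on $\omega$ goes back to Paley and Wiener, Ingham, Levinson and Beurling, see \cite{Koosis,Levinson}. Operators with non-quasianalytic growth were studied by Wermer \cite{Wermer} and by Lyubich and Matsaev \cite{LM}. The resolvent estimate in the convergent case of Theorem \ref{thm:C} is classical in substance, and we include a proof for completeness. Our contribution there is the matching lower bound.

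\section{The SCI hierarchy and towers of algorithms}\label{sec:sci}

We recall what we need from \cite[\S\S 6--7]{BCHNS}. Let $\Omega\subset\mathcal B(l^2(\N))$ and $\Xi_{\mathrm{sp}}(A)=\spc(A)$. Limits of sets are taken in the Hausdorff metric $d_{\mathrm H}$ on non-empty compact subsets of $\C$. We write $P_n$ for the projection onto the first $n$ basis vectors.

\begin{definition}[Algorithms and towers]
A \emph{general algorithm} $\Gamma$ assigns to each $A\in\Omega$ a non-empty compact set $\Gamma(A)$ and a finite set $\Lambda_\Gamma(A)$ of matrix positions. If $B\in\Omega$ agrees with $A$ at these positions, then $\Lambda_\Gamma(B)=\Lambda_\Gamma(A)$ and $\Gamma(B)=\Gamma(A)$. A \emph{tower of height $k$} is a family of general algorithms with
\[
\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(A)=\spc(A),\qquad A\in\Omega.
\]
We write $\Gamma_{n_k}(A)$ for the result of all limits but the last. A tower is \emph{arithmetic} if it is run by one Turing machine that can request entries to any accuracy and can consult specified constants describing the class.
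\end{definition}

The superscripts $G$ and $A$ refer to general and arithmetic towers. For $k\ge1$, the problem $\prob\Omega$ lies in $\Delta_{k+1}$ if it has a tower of height $k$. It lies in $\Sigma_k$ if, in addition, every point of $\Gamma_{n_k}(A)$ is within $2^{-n_k}$ of $\spc(A)$. It lies in $\Pi_k$ if instead every point of $\spc(A)$ is within $2^{-n_k}$ of $\Gamma_{n_k}(A)$. The class $\Delta_1$ requires a tower of height one with both properties, and $\Delta_0$ requires a single exact algorithm. For $k\ge 1$ we have $\Delta_k\subset\Sigma_k\cap\Pi_k$ and $\Sigma_k\cup\Pi_k\subset\Delta_{k+1}$.

A \emph{control function} is a continuous $g:[0,\infty)\to[0,\infty)$ with $0<g(x)\le x$ for $x>0$ and $g(x)\to\infty$ as $x\to\infty$. Let $\Omega_g$ be the class of bounded operators satisfying \eqref{eq:g}. We call a set of operators \emph{controlled} if it lies in some $\Omega_g$. Given an increasing $f:\N\to\N$ with $f(m)>m$, and a fixed null sequence of rationals $c_m\ge0$, let $\Omega_f$ be the class of bounded operators with
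\[
\max\{\|(I-P_{f(m)})AP_m\|,\|P_mA(I-P_{f(m)})\|\}\le c_m,\qquad m\in\N.
\]

\begin{theorem}[{\cite[Theorem 7.5]{BCHNS}}]\label{thm:known}
With $f$, $\{c_m\}$ and the values of $g$ at rational points available as constants,
\[
\prob{\mathcal B(l^2(\N))}\in\Pi_3^A,\quad \prob{\Omega_g}\in\Sigma_2^A,\quad \prob{\Omega_f}\in\Pi_2^A,\quad \prob{\Omega_f\cap\Omega_g}\in\Sigma_1^A.
\]
\end{theorem}

Put $\gamma(z,A)=\|(A-zI)^{-1}\|^{-1}$, with value $0$ on $\spc(A)$. This function is $1$-Lipschitz in $z$ and is at least $|z|-\|A\|$. For a bounded sequence of operators,
\begin{equation}\label{eq:inf}
\gamma\Big(z,\bigoplus_jA_j\Big)=\inf_j\gamma(z,A_j).
\end{equation}

\section{Main theorems on additive classes}\label{sec:main}

Fix a bijection between $\N\times\N$ and $\N$, and use it to regard $\bigoplus_{j\in\N}A_j$ as a matrix on $l^2(\N)$.

\begin{definition}[Additive classes]
A non-empty, norm-bounded class $\Omega$ is \emph{additive} if $\bigoplus_jA_j\in\Omega$ for every sequence $\{A_j\}$ in $\Omega$. It is \emph{unitarily invariant} if $U^*AU\in\Omega$ for all $A\in\Omega$ and all unitary $U$.
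\end{definition}

A \emph{disc} always means a closed disc $D=D(z,r)$ with $z\in\Q+i\Q$ and rational $r>0$, and $2D=D(z,2r)$. For a set $S$ of operators and $M\in\N$, let
\[
S(D)=\{A\in S:\spc(A)\cap D=\emptyset\},\qquad S(D,M)=\{A\in S:\gamma(\cdot,A)\ge1/M\text{ on }D\}.
\]
Thus $S(D)=\bigcup_MS(D,M)$. The matrices that cannot be told apart from $\Omega(D,M)$ by finitely many entries form the set
\[
\widehat\Omega(D,M)=\{A\in\Omega:\text{for each $n$ there is $B\in\Omega(D,M)$ with }P_nBP_n=P_nAP_n\}.
\]
We consider three conditions.
\begin{itemize}
\item[(C)] \emph{Control:} $\Omega$ is controlled.
\item[(P)] \emph{Persistence of gaps:} $\widehat\Omega(D,M)\subset\Omega(D)$ for all $D$ and $M$.
\item[(L)] \emph{Local control:} for all $D$ and $M$ there is $M'$ with $\widehat\Omega(2D,M)\cap\Omega(2D)\subset\Omega(D,M')$.
\end{itemize}

\begin{theorem}[Classification of additive classes]\label{thm:A}
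Let $\Omega$ be additive. Then
\begin{itemize}
\item[(i)] $\prob\Omega\in\Sigma_2^G\iff$ \textup{(C)};
\item[(ii)] $\prob\Omega\in\Pi_2^G\iff$ \textup{(P)};
\item[(iii)] $\prob\Omega\in\Delta_2^G\iff\prob\Omega\in\Sigma_1^G\iff$ \textup{(C)} and \textup{(P)};
\item[(iv)] $\prob\Omega\in\Delta_3^G\iff$ \textup{(L)};
\item[(v)] $\prob\Omega\in\Pi_1^G\iff\prob\Omega\in\Delta_0^G\iff$ the spectrum is constant on $\Omega$.
\end{itemize}
Consequently the problem lies in exactly one of
\begin{equation}\label{eq:six}
\Delta_0^G,\quad\Sigma_1^G\setminus\Delta_1^G,\quad\Sigma_2^G\setminus\Delta_2^G,\quad\Pi_2^G\setminus\Delta_2^G,\quad\Delta_3^G\setminus(\Sigma_2^G\cup\Pi_2^G),\quad\Pi_3^G\setminus\Delta_3^G.
\end{equation}
\end{theorem}

For unitarily invariant classes the conditions can be expressed without a basis. Write $A^{(\infty)}=A\oplus A\oplus\cdots$.

\begin{definition}[Matrix range]
Let $W_n(A)$ be the set of compressions $V^*A^{(\infty)}V$ by isometries $V$ defined on $\C^n$. Equivalently,
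\[
W_n(A)=\Big\{\sum_{k\in\N}V_k^*AV_k\ :\ V_k:\C^n\to l^2(\N),\ \sum_kV_k^*V_k=I\Big\}.
\]
This set is convex. Let $\W_n(A)$ be its closure. The sequence $\{\W_n(A)\}_{n\in\N}$ is the \emph{matrix range} of $A$. We write $A\prec B$ if $\W_n(A)\subset\W_n(B)$ for all $n$, and $A\sim B$ if equality holds for all $n$.
\end{definition}

This is a standard description of Arveson's invariant, and it is the only one we use. The set $\W_1(A)$ is the closure of the numerical range. We introduce two more conditions.
\begin{itemize}
\item[(P$'$)] If $A,B\in\Omega$ and $A\sim B$, then $\spc(A)=\spc(B)$.
\item[(L$'$)] For each $B\in\Omega$, the set $\{A\in\Omega:A\sim B\}$ is controlled.
\end{itemize}

\begin{theorem}[Unitarily invariant classes]\label{thm:B}
Let $\Omega$ be additive and unitarily invariant. Then \textup{(P)} is equivalent to \textup{(P$'$)}, and \textup{(L)} is equivalent to \textup{(L$'$)}. Moreover, the towers in Theorem \ref{thm:A}\,\textup{(i)--(iv)} can be taken to be arithmetic, given a sequence of constants that depends only on $\Omega$.
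\end{theorem}

\begin{remark}[The model of computation]
The towers of Theorem \ref{thm:A} may compare exact entries. Those of Theorem \ref{thm:B} need only approximate entries. Their constants play the part of $f$ and $g$ in Theorem \ref{thm:known}, and we do not claim that they are computable for an arbitrary class. All lower bounds hold with exact entries and arbitrary constants.
\end{remark}

Finally, let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\omega(s+t)\le\omega(s)+\omega(t)$, and set
\[
\Omega_\omega=\{A\in\mathcal B(l^2(\N)):\|A\|\le1\text{ and }\|e^{itA}\|\le e^{\omega(|t|)}\text{ for all }t\in\R\}.
\]
This class is additive and unitarily invariant.

\begin{theorem}[The threshold for the third limit]\label{thm:C}
Let $\omega$ be as above.
\begin{itemize}
\item[(i)] If $\int_1^\infty\omega(t)t^{-2}dt<\infty$, then $\Omega_\omega\subset\Omega_g$ for some $g$ and, with the constants of Theorem \ref{thm:known},
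\[
\Delta_2^G\not\ni\prob{\Omega_\omega}\in\Sigma_2^A,\qquad\Delta_1^G\not\ni\prob{\Omega_\omega\cap\Omega_f}\in\Sigma_1^A.
\]
\item[(ii)] If $\int_1^\infty\omega(t)t^{-2}dt=\infty$, then
\[
\Delta_3^G\not\ni\prob{\Omega_\omega}\in\Pi_3^A.
\]
If also $f(m)-m\to\infty$, then $\Delta_2^G\not\ni\prob{\Omega_\omega\cap\Omega_f}\in\Pi_2^A$.
\end{itemize}
\end{theorem}

\begin{remark}[What is not covered]
Additivity cannot be omitted from Theorem \ref{thm:A}. The compact contractions give a problem in $\Delta_2^G\setminus(\Sigma_1^G\cup\Pi_1^G)$ by \cite[\S 10.1]{BCHNS}, and this position is absent from \eqref{eq:six}. We do not know whether the last assertion of Theorem \ref{thm:C} holds for matrices of fixed bandwidth.
\end{remark}

\section{Proof of Theorem \ref{thm:A}}

We first restate control in terms of discs. We then prove the lower bounds, and finally construct the towers.

\begin{lemma}\label{lem:control}
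A non-empty, norm-bounded set $S$ is controlled if and only if for each disc $D$ there is $M$ with $S(2D)\subset S(D,M)$.
\end{lemma}

\begin{proof}
If $S\subset\Omega_g$ and $D$ has radius $r$, then $\gamma(z,A)\ge\inf_{x\ge r}g(x)>0$ for $z\in D$ and $A\in S(2D)$.

Conversely, let $R$ bound the norms, and for $r>0$ put
\[
g_0(r)=\inf\{\gamma(z,A):A\in S,\ \dist(z,\spc(A))\ge r\}.
\]
This is non-decreasing and at least $r-2R$. It is also positive. Indeed, $\gamma\ge1$ for $|z|\ge R+1$, and $\{|z|\le R+1\}$ is covered by finitely many discs of radius less than $r/3$. If $z$ lies in such a disc $D$ and $\dist(z,\spc(A))\ge r$, then $A\in S(2D)$, and the hypothesis bounds $\gamma(z,A)$ from below. Now $g(x)=x^{-1}\int_0^x\min\{r,g_0(r)\}\,dr$ is a control function with $g\le g_0$.
\end{proof}

\subsection{Lower bounds}

Give $\{0,1\}^J$, with $J$ countable, the product topology. A map $a\mapsto T_a$ from this space to a class $\Omega$ is \emph{finitary} if each entry of $T_a$ depends on only finitely many coordinates of $a$. The next lemma does not require additivity.

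\begin{lemma}\label{lem:borel}
Let $a\mapsto T_a\in\Omega$ be finitary, let $z\in\C$ and $r>0$, and put $h(a)=\dist(z,\spc(T_a))$.
\begin{itemize}
\item[(a)] If $\prob\Omega\in\Sigma_2^G$, then $\{h<r\}$ is $F_\sigma$.
\item[(b)] If $\prob\Omega\in\Pi_2^G$, then $\{h>0\}$ is $F_\sigma$.
\item[(c)] If $\prob\Omega\in\Delta_3^G$, then $\{h<r\}$ is $G_{\delta\sigma}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\{\Gamma_{m,n}\}$ be the tower. By the definition of a general algorithm, $a\mapsto\Gamma_{m,n}(T_a)$ is locally constant. Hence $h_m(a)=\dist(z,\Gamma_m(T_a))$ is a pointwise limit of continuous functions, and the sets $\{h_m<s\}$ and $\{h_m>s\}$ are $F_\sigma$. Also $h_m\to h$. In case (a) we have $h=\inf_m(h_m+2^{-m})$, and in case (b) we have $h=\sup_m(h_m-2^{-m})$. For (c), write
\[
\{h<r\}=\bigcup_{k,N}\bigcap_{m\ge N}\{h_m\le r-1/k\}.\qedhere
\]
\end{proof}

For $a\in\{0,1\}^{\N\times\N}$, let $Z(a)=\{j:a_{ij}=0\text{ for all }i\}$ be the set of zero columns.

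\begin{lemma}\label{lem:sets}
The sets $E_1=\{b\in\{0,1\}^\N:b_j=1\text{ infinitely often}\}$ and $E_2=\{a:Z(a)=\emptyset\}$ are not $F_\sigma$. The set $E_3=\{a:Z(a)\text{ is infinite}\}$ is not $G_{\delta\sigma}$.
\end{lemma}

\begin{proof}
The first two are dense $G_\delta$ sets with empty interior, so Baire's theorem shows that they are not $F_\sigma$.

The set $E$ of arrays $b\in\{0,1\}^{\N\times\N}$ with finitely many ones in each column is not $G_{\delta\sigma}$ \cite[\S 23.A]{Kechris}. Given $b$, call $i$ \emph{$j$-marked} if $i=1$ or $b_{il}=1$ for some $l\le j$. Define an array $a$, with columns indexed by pairs $(j,k)$, as follows. Let $a_{i,(j,k)}=1$ exactly when $k$ is not $j$-marked, or $i>k$ and $i$ is $j$-marked. The map $b\mapsto a$ is continuous, and column $(j,k)$ vanishes exactly when $k$ is the last $j$-marked index. So $Z(a)$ has one element for each $j$ such that the first $j$ columns of $b$ contain finitely many ones. Hence $E$ is the preimage of $E_3$.
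\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:A}]
\textbf{Step I:} \emph{If \textup{(C)} fails, then $\prob\Omega\notin\Sigma_2^G$.} By Lemma \ref{lem:control} there are a disc $D$, of radius $r$ say, and $A_j\in\Omega(2D)\setminus\Omega(D,j)$. Since $D$ is compact and $\gamma$ is Lipschitz, we may pass to a subsequence and find $z$ with
\begin{equation}\label{eq:blow}
z\in D,\qquad A_j\in\Omega(2D),\qquad\gamma(z,A_j)\to0.
\end{equation}
For $b\in\{0,1\}^\N$, let $T_b$ be the direct sum whose $j$th summand is $A_j$ if $b_j=1$ and $A_1$ otherwise. This family is finitary. By \eqref{eq:inf}, $z\in\spc(T_b)$ if $b\in E_1$, and $T_b\in\Omega(2D)$ otherwise. Thus $\{h<r\}=E_1$, and Lemmas \ref{lem:borel}(a) and \ref{lem:sets} apply.

\textbf{Step II:} \emph{A finitary family.} Suppose that $A_j\in\widehat\Omega(D',M)$ for all $j$. Choose $B_{ij}\in\Omega(D',M)$ with $P_iB_{ij}P_i=P_iA_jP_i$. For $a\in\{0,1\}^{\N\times\N}$, set
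\[
T_a=\bigoplus_jT_{a,j},\qquad T_{a,j}=\begin{cases}A_j&\text{if }j\in Z(a),\\ B_{ij}&\text{if the first one in column $j$ is in row $i$.}\end{cases}
\]
Then $T_a\in\Omega$, and $P_nT_{a,j}P_n$ is determined by $a_{1j},\dots,a_{nj}$. Indeed, if one of these equals one, then $T_{a,j}$ is known, and otherwise the section equals $P_nA_jP_n$. So the family is finitary.

\textbf{Step III:} \emph{If \textup{(P)} fails, then $\prob\Omega\notin\Pi_2^G$.} Take $A\in\widehat\Omega(D,M)$ and $z\in\spc(A)\cap D$. Apply Step II with $D'=D$ and all $A_j=A$. If $Z(a)=\emptyset$ then $T_a\in\Omega(D,M)$, and otherwise $z\in\spc(T_a)$. Thus $\{h>0\}=E_2$, and Lemmas \ref{lem:borel}(b) and \ref{lem:sets} apply.

\textbf{Step IV:} \emph{If \textup{(L)} fails, then $\prob\Omega\notin\Delta_3^G$.} As in Step I, there are $D$ of radius $r$, $M$, $z$ and $A_j\in\widehat\Omega(2D,M)$ satisfying \eqref{eq:blow}. Apply Step II with $D'=2D$. If $Z(a)$ is infinite, then $z\in\spc(T_a)$. If $Z(a)$ is finite, then all but finitely many summands lie in $\Omega(2D,M)$ and the rest lie in $\Omega(2D)$, so $T_a\in\Omega(2D)$. Thus $\{h<r\}=E_3$, and Lemmas \ref{lem:borel}(c) and \ref{lem:sets} apply.

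\textbf{Step V:} \emph{If the spectrum is not constant, then $\prob\Omega\notin\Pi_1^G$.} Take $A,B\in\Omega$ and $z\in\spc(B)\setminus\spc(A)$. Any tower of height one has $\dist(z,\Gamma_n(A^{(\infty)}))>2^{-n}$ for some $n$. Replace by $B$ a summand that $\Gamma_n$ does not read. The output is unchanged, but $z$ now lies in the spectrum.

Since $\Delta_2^G\subset\Sigma_2^G\cap\Pi_2^G$, Steps I and III also give necessity in (iii).
\end{proof}

\subsection{Construction of the towers}

We work in a setting that will also serve for Theorem \ref{thm:B}. A \emph{system of tests} consists of sets $K(D,M)$ with $\Omega(D,M)\subset K(D,M)\subset\Omega$, and values $\theta_n(D,M;A)\in\{0,1\}$. Each value is obtained from finitely many entries of $A$. The values are non-increasing in $n$, and
\[
A\in K(D,M)\iff\theta_n(D,M;A)=1\text{ for all }n.
\]
Let (P$_K$) and (L$_K$) denote (P) and (L) with $K$ in place of $\widehat\Omega$.

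\begin{proposition}\label{prop:towers}
Let $\Omega$ have norm bound $R\in\N$ and a system of tests. Then \textup{(P$_K$)} gives a $\Pi_2$ tower, \textup{(P$_K$)} together with \textup{(C)} gives a $\Sigma_1$ tower, and \textup{(L$_K$)} gives a tower of height two. Apart from calls to the tests, the towers are arithmetic, given a sequence of integer constants.
\end{proposition}

\begin{proof}
Let $G_k=2^{-k}(\Z+i\Z)\cap\{|z|\le R+1\}$. Every point of every spectrum is within $2^{-k}$ of $G_k$. Whenever a subset of $G_k$ defined below is empty, we replace it by $\{0\}$.

\textbf{Step I:} \emph{The $\Pi_2$ tower.} Enumerate all pairs $(D_l,M_l)$. Obtain $\Gamma_{m,n}(A)$ from $G_m$ by deleting each $z$ for which some $l\le m$ satisfies
\[
D(z,2^{-m})\subset D_l\quad\text{and}\quad\theta_n(D_l,M_l;A)=1.
\]
For large $n$ the result is a fixed set $\Gamma_m(A)$, in which only pairs with $A\in K(D_l,M_l)$ cause deletions. By (P$_K$) their discs miss the spectrum. So each point of $\spc(A)$ is within $2^{-m}$ of $\Gamma_m(A)$.

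If $z\notin\spc(A)$, then $z$ is interior to some $D_l$ with $A\in\Omega(D_l,M_l)$. A neighbourhood of $z$ therefore misses $\Gamma_m(A)$ for all large $m$. By compactness, $\Gamma_m(A)\to\spc(A)$.

\textbf{Step II:} \emph{The $\Sigma_1$ tower.} By Lemma \ref{lem:control}, choose integers $M_D$ with $\Omega(2D)\subset\Omega(D,M_D)$. Say that $D$ is \emph{certified at time $n$} if $\theta_n(D,M_D;A)=0$. If $D$ is certified, then $2D$ meets $\spc(A)$. If $D$ meets $\spc(A)$, then it is certified at all large times, by (P$_K$).

Enumerate the discs. To compute $\Gamma_m(A)$, find the least $n\ge m$ such that one of the first $n$ discs is certified at time $n$. For each disc $D$ among the first $n$ that is certified at time $n$, do the following. Search the pairs $(D',n')$ in a fixed order until $D'$ has radius at most $2^{-m-1}$, meets $2D$, and is certified at time $n'$. The search ends, because $2D$ contains a point of the spectrum and every disc containing that point is eventually certified. Output the centres of the discs $D'$ found.

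Each output point is within $2^{-m}$ of $\spc(A)$. Given $\epsilon>0$, cover $\spc(A)$ by finitely many discs of radius at most $\epsilon$ that meet it. For large $m$ the procedure treats all of them. Each point of $\spc(A)$ is then within $3\epsilon+2^{-m}$ of $\Gamma_m(A)$.

\textbf{Step III:} \emph{Testing one disc in two limits.} Assume (L$_K$). Let $\gamma_m(z,A)$ be the minimum of $\|(A-zI)x\|$ and $\|(A-zI)^*x\|$ over unit vectors $x\in\operatorname{Ran}P_m$. Then $\gamma_m$ decreases to $\gamma$. Replacing the two operators by $P_n(A-zI)$ and $P_n(A-zI)^*$ gives smallest singular values of finite matrices, and their minimum increases to $\gamma_m$. Approximate it from below to within $1/n$ and take running maxima in $n$, as in \cite[\S 10]{BCHNS}. For rational $z$ this gives arithmetically computable rationals $\gamma_{m,n}(z,A)$ that increase to $\gamma_m(z,A)$.

Fix $D$. For each $M$, let $M'(M)$ be given by (L$_K$). Let $F_M\subset D$ be a finite set of rational points that comes within $1/(3M'(M))$ of every point of $D$. Let $\mu$ be the least $M\le m$ with $\theta_n(2D,M;A)=1$. Put
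\[
t_{m,n}(D)=\begin{cases}0&\text{if $\mu$ exists and }\min_{z\in F_\mu}\gamma_{m,n}(z,A)>1/(2M'(\mu)),\\1&\text{otherwise.}\end{cases}
\]
Let $\nu$ be the least $M$ with $A\in K(2D,M)$, if there is one. By monotonicity in $n$, $t_{m,n}(D)$ is eventually equal to some $t_m(D)$, and
\[
t_m(D)=0\iff\nu\text{ exists},\quad\nu\le m,\quad\text{and}\quad\min_{z\in F_\nu}\gamma_m(z,A)>1/(2M'(\nu)).
\]
By monotonicity in $m$, $t_m(D)$ is eventually equal to some $t(D)$.

If $2D$ misses $\spc(A)$, then $\nu$ exists, and (L$_K$) gives $\gamma_m\ge\gamma\ge1/M'(\nu)$ on $D$. Hence $t(D)=0$. If $D$ meets $\spc(A)$, then either $\nu$ does not exist or $\min_{F_\nu}\gamma\le1/(3M'(\nu))$. Hence $t(D)=1$.

\textbf{Step IV:} \emph{The tower of height two.} We must refine the grid without using a further limit, and do so by the usual argument for uniform limits (compare \cite[Appendix A]{BCHNS}). Let
\[
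S^k=\{z\in G_k:t(D(z,2^{-k}))=1\}.
\]
By Step III, $d_{\mathrm H}(S^k,\spc(A))\le2^{1-k}$, and so $d_{\mathrm H}(S^k,S^{k+1})\le2^{2-k}$. Define $S^k_{m,n}$ and $S^k_m$ in the same way from $t_{m,n}$ and $t_m$. Put $\Gamma_{m,n}(A)=S^k_{m,n}$, where $k\le m$ is the largest index such that
\[
d_{\mathrm H}(S^i_{m,n},S^{i+1}_{m,n})\le2^{2-i}\qquad\text{for all }1\le i<k.
\]
For fixed $m$ only finitely many discs are involved. Hence the output is eventually a fixed set $\Gamma_m(A)$, given by the same rule applied to the sets $S^i_m$. Fix $J$. For large $m$ we have $S^i_m=S^i$ for $i\le J$, so the chosen index is at least $J$. Then $d_{\mathrm H}(\Gamma_m(A),S^J)\le2^{3-J}$. As $J$ is arbitrary, $\Gamma_m(A)\to\spc(A)$.

The constants used are $R$ and the integers $M_D$ and $M'(M)$ for each disc $D$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:A}]
Take $K=\widehat\Omega$, and let $\theta_n(D,M;A)=1$ exactly when $P_nAP_n=P_nBP_n$ for some $B\in\Omega(D,M)$. Proposition \ref{prop:towers} gives (ii), (iii) and (iv). Part (i) follows from Theorem \ref{thm:known}, and in (v) a constant algorithm suffices. Since the problem always lies in $\Pi_3^A$, the list \eqref{eq:six} follows.
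\end{proof}

\section{Proof of Theorem \ref{thm:B}}

\begin{lemma}\label{lem:order}
Let $B$ be a bounded operator and $\{A_j\}$ a bounded sequence of operators.
\begin{itemize}
\item[(a)] Each $A_k\prec\bigoplus_jA_j$. If all $A_j\prec B$, then $\bigoplus_jA_j\prec B$. In particular, $A\prec B$ implies $A\oplus B\oplus B\oplus\cdots\sim B$.
\item[(b)] If all $A_j\prec B$ and $A_j\to A$ entrywise, then $A\prec B$.
\item[(c)] If $A$ is normal and $\spc(A)\subset\W_1(B)$, then $A\prec B$. If $\W_1(B)\supset\{|z|\le\rho\}$, then $A\prec B$ for every $A$ with $\|A\|\le\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim is clear. An element of $W_n(\bigoplus_jA_j)$ has the form $X=\sum_kV_k^*A_{j(k)}V_k$ with $\sum_kV_k^*V_k=I$. Write $V_k=U_k|V_k|$ with $U_k$ an isometry. Each $U_k^*A_{j(k)}U_k$ is within $\epsilon$ of an element $\sum_lV_{kl}^*BV_{kl}$ of $W_n(B)$. The operators $V_{kl}|V_k|$ then define an element of $W_n(B)$ within $\epsilon$ of $X$.

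(b) On bounded sets, entrywise convergence is weak operator convergence. Since $\sum_k\|V_k\|^2\le n$, dominated convergence gives $\sum_kV_k^*A_jV_k\to\sum_kV_k^*AV_k$.

(c) If $\lambda=\langle Bx,x\rangle$ with $\|x\|=1$, the choice $V_k=xe_k^*$ for $k\le n$ shows that $\lambda I\prec B$. Now (a), (b) and the spectral theorem give the first claim. If $\|A\|\le\rho$, then Halmos' unitary dilation exhibits $A$ as a compression of $\rho U$ with $U$ unitary. Hence $A\prec\rho U\prec B$.
\end{proof}

Equality of matrix ranges gives only approximate agreement of finite sections, whereas a general algorithm reads exact entries. The next lemma removes this difference by a generic choice of basis.

\begin{lemma}\label{lem:exact}
Suppose that $A\sim B$. There is $A'$ unitarily equivalent to $A^{(\infty)}$ such that, for every $n$, $P_nA'P_n=P_nB'P_n$ for some $B'$ unitarily equivalent to $B^{(\infty)}$.
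\end{lemma}

\begin{proof}
Let $O_n$ be the interior of $\W_n(A)=\W_n(B)$ relative to its real affine hull. A non-empty convex set in finite dimensions has non-empty relative interior, equal to that of its closure. Hence
\[
\emptyset\ne O_n\subset W_n(A)\cap W_n(B).
\]
Put $T=A^{(\infty)}$, and let $\mathcal U_n$ be the set of unitaries $U$ for which the $n\times n$ section of $U^*TU$ lies in $O_n$. All such sections lie in $\W_n(A)$, so $\mathcal U_n$ is open in the norm topology of the unitary group.

To see that $\mathcal U_n$ is dense, fix $U$, let $V$ be its restriction to $\operatorname{Ran}P_n=\C^n$, and put $X=V^*TV$. Pick an isometry $V_0$ with $X_0=V_0^*TV_0\in O_n$. Identify $T$ unitarily with $T\otimes I$ on $l^2(\N)\otimes l^2(\N)$. For each unit vector $\xi$, the isometry $V_\xi x=V_0x\otimes\xi$ satisfies $V_\xi^*TV_\xi=X_0$. By imposing finitely many linear conditions on $\xi$, we make the range of $V_\xi$ orthogonal to the ranges of $V$, $TV$ and $T^*V$. Then $V(s)=V\cos s+V_\xi\sin s$ is an isometry, and
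\[
V(s)^*TV(s)=X\cos^2s+X_0\sin^2s\in O_n,\qquad0<s<\pi/2.
\]
Moreover $V(s)=R_sV$, where the unitary $R_s$ rotates each of the planes spanned by $Ve_j$ and $V_\xi e_j$ through the angle $s$ and fixes their orthogonal complement. Thus $R_sU\in\mathcal U_n$ and $\|R_sU-U\|\le s$.

The unitary group is complete in norm, so Baire's theorem gives $U\in\bigcap_n\mathcal U_n$. Put $A'=U^*TU$. Its $n\times n$ section lies in $W_n(B)$, so it is the compression of $B^{(\infty)}$ by an isometry defined on $\C^n$. Extending that isometry to a unitary gives $B'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Let $K(D,M)$ be the closure of $\Omega(D,M)$ in $\Omega$ under entrywise convergence. It contains $\widehat\Omega(D,M)$, so (P$_K$) implies (P) and (L$_K$) implies (L).

\textbf{Step I:} \emph{\textup{(P)} implies \textup{(P$'$)}, and \textup{(L)} implies \textup{(L$'$)}.} Suppose that $A\in\Omega$ and $A\sim B\in\Omega(D,M)$. Lemma \ref{lem:exact} gives
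\begin{equation}\label{eq:prime}
A'\in\widehat\Omega(D,M)\quad\text{with}\quad\gamma(\cdot,A')=\gamma(\cdot,A).
\end{equation}
Under (P), every disc that misses $\spc(B)$ therefore misses $\spc(A)$. By symmetry, (P$'$) holds.

Now assume (L), and let $F$ be an equivalence class of $\sim$ in $\Omega$. If $F(2D)$ is non-empty, fix $B$ in it and $M$ with $B\in\Omega(2D,M)$. Applying \eqref{eq:prime} to the disc $2D$, and then (L), gives $F(2D)\subset F(D,M')$. By Lemma \ref{lem:control}, $F$ is controlled.

\textbf{Step II:} \emph{\textup{(P$'$)} implies \textup{(P$_K$)}, and \textup{(L$'$)} implies \textup{(L$_K$)}.} Empty sets $\Omega(D,M)$ impose no condition. Otherwise choose a sequence that is entrywise dense in $\Omega(D,M)$, and let $B_{D,M}$ be its direct sum. By \eqref{eq:inf}, $B_{D,M}\in\Omega(D,M)$. By Lemma \ref{lem:order}, each $A\in K(D,M)$ satisfies $A\prec B_{D,M}$, and so
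\[
\widetilde A:=A\oplus B_{D,M}\oplus B_{D,M}\oplus\cdots\in\Omega,\qquad\widetilde A\sim B_{D,M}.
\]
Under (P$'$) we get $\spc(A)\subset\spc(\widetilde A)=\spc(B_{D,M})$, which misses $D$. This is (P$_K$).

Under (L$'$), the equivalence class $F$ of $B_{2D,M}$ satisfies $F(2D)\subset F(D,M')$ for some $M'$. Let $A\in K(2D,M)\cap\Omega(2D)$, and form $\widetilde A$ with $B_{2D,M}$. Then $\widetilde A\in F(2D)$, so $\gamma(\cdot,A)\ge\gamma(\cdot,\widetilde A)\ge1/M'$ on $D$. This is (L$_K$).

\textbf{Step III:} \emph{Arithmetic tests.} Measure finite matrices by the largest modulus of an entry. For each $D$, $M$ and $k$, choose a finite set $N(D,M,k)$ of rational $k\times k$ matrices within Hausdorff distance $2^{-k}$ of $\{P_kBP_k:B\in\Omega(D,M)\}$. Take it to be empty if $\Omega(D,M)$ is empty. Include these sets among the constants.

Let $\theta_n(D,M;A)=1$ exactly when, for each $k\le n$, the supplied $2^{-k}$-approximation of $P_kAP_k$ is within $2^{1-k}$ of an element of $N(D,M,k)$. If $A\in K(D,M)$, all tests are passed. If all tests are passed, then each $P_kAP_k$ is within $2^{2-k}$ of a section of a member of $\Omega(D,M)$, so $A\in K(D,M)$. Proposition \ref{prop:towers} and Theorem \ref{thm:known} now give the arithmetic towers.
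\end{proof}

\section{Proof of Theorem \ref{thm:C}}

Monotonicity and subadditivity give
\begin{equation}\label{eq:sub}
\omega(s)\le\lceil s/t\rceil\,\omega(t)\le(2s/t)\,\omega(t),\qquad0<t\le s.
\end{equation}
We use two classical facts \cite[\S IV.D and \S III.G]{Koosis}.
\begin{itemize}
\item[(F1)] If $v\ge0$ is non-decreasing and $\int_1^\infty v(t)t^{-2}dt<\infty$, then every interval supports a non-zero $\mathrm L^2$ function whose Fourier transform is $O(e^{-v(|t|)})$.
\item[(F2)] A non-zero entire function $G$ of exponential type that is bounded on $\R$ satisfies $\int_\R(1+x^2)^{-1}\log|G(x)|\,dx>-\infty$.
\end{itemize}

\subsection{The convergent case}

\begin{proof}[Proof of Theorem \ref{thm:C}\,\textup{(i)}]
\textbf{Step I:} \emph{Non-real points.} We have $\omega(t)/t\le\int_t^\infty\omega(s)s^{-2}ds\to0$. Hence each $A\in\Omega_\omega$ has real spectrum, and the Laplace representation of the resolvent gives
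\begin{equation}\label{eq:laplace}
\|(A-zI)^{-1}\|\le\int_0^\infty e^{\omega(t)-t|\operatorname{Im}z|}\,dt<\infty,\qquad z\notin\R.
\end{equation}

\textbf{Step II:} \emph{Real points.} Fix $r>0$ and apply (F1) with $v(t)=\omega(t)+3\log(1+t)$. After translating and normalising, we obtain a continuous $\psi$ supported in $[-r,r]$, with $\psi(0)=1$, such that $k(t)=\frac1{2\pi}\int\psi(s)e^{-its}ds$ satisfies
\[
\int_\R k(t)\,dt=1,\qquad C_r:=\int_\R(1+|t|)\,|k(t)|\,e^{\omega(|t|)}dt<\infty.
\]
Let $A\in\Omega_\omega$ and $x\in\R$ with $\dist(x,\spc(A))>r$, and put $T=A-xI$. For $y>0$, Fubini's theorem gives
\[
\int_\R k(t)e^{itT}e^{-y|t|}dt=\frac i{2\pi}\int_{-r}^r\psi(s)\big[(T-s+iy)^{-1}-(T-s-iy)^{-1}\big]ds.
\]
Since $[-r,r]$ lies in the resolvent set of $T$, letting $y\to0$ yields $\int k(t)e^{itT}dt=0$. Therefore
\[
I=\int_\R k(t)(I-e^{itT})\,dt=-iT\int_\R k(t)\int_0^te^{isT}ds\,dt,
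\]
and so $\gamma(x,A)\ge1/C_r$.

\textbf{Step III:} \emph{The classification.} Let $\dist(z,\spc(A))\ge2r$. If $|\operatorname{Im}z|\le\min\{r/2,1/(2C_r)\}$, then Step II and the Lipschitz property give $\gamma(z,A)\ge1/(2C_r)$. Otherwise \eqref{eq:laplace} gives a positive lower bound depending only on $r$ and $\omega$. By Lemma \ref{lem:control}, $\Omega_\omega$ is controlled, and Theorem \ref{thm:known} gives both upper bounds.

By Lemma \ref{lem:order}, the members $\operatorname{diag}(-1,1)^{(\infty)}$ and $\operatorname{diag}(-1,0,1)^{(\infty)}$ of $\Omega_\omega$ have the same matrix range. So (P$'$) fails and $\prob{\Omega_\omega}\notin\Delta_2^G$. Finally, an algorithm cannot distinguish the zero matrix from a matrix with a single one far down the diagonal. Hence $\prob{\Omega_\omega\cap\Omega_f}\notin\Delta_1^G$.
\end{proof}

\subsection{The divergent case}

From now on $\int_1^\infty\omega(t)t^{-2}dt=\infty$, which forces $\omega(1)>0$. We need the following case of Levinson's uniqueness theorem \cite{Levinson}.

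\begin{lemma}\label{lem:unique}
Suppose that $F\in\mathrm L^2(\R/2\pi\Z)$ vanishes a.e.\ on an arc, and that its Fourier coefficients satisfy $\sum_j|F_j|^2e^{2\epsilon\omega(|j|)}<\infty$ for some $\epsilon>0$. Then $F=0$.
\end{lemma}

\begin{proof}
After a rotation, $F$ is supported in $[-\pi+\eta,\pi-\eta]$ for some $\eta>0$. Put $G(x)=\frac1{2\pi}\int_{-\pi}^\pi F(\theta)e^{-ix\theta}d\theta$ and $\sinc u=\sin u/u$. For $x\in\R$ and $k\in\N$, the function $s\mapsto G(s)\sinc^k(\eta(x-s)/k)$ is the Fourier transform of an $\mathrm L^2$ function supported in $[-\pi,\pi]$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
|G(x)|^2\le\sum_j|F_j|^2\,|\sinc(\eta(x-j)/k)|^{2k}.
\]
For large $|x|$ take $k=\lfloor\eta|x|/(2e)\rfloor$. The terms with $|j|<|x|/2$ contribute $O(e^{-2k})$, and the others contribute $O(e^{-2\epsilon\omega(|x|/2)})$. Since $\omega(t)=O(t)$ at infinity, $|G(x)|=O(e^{-c\,\omega(|x|/2)})$ for some $c>0$. By (F2), $G=0$.
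\end{proof}

\begin{proposition}\label{prop:matrices}
There are finite matrices $H_N$, $N\ge3$, such that
\[
\|H_N\|\le2,\qquad\|e^{itH_N}\|\le e^{\omega(|t|)}\quad(t\in\R),\qquad\spc(H_N)\subset[0,1],\qquad\inf_N\gamma(-1,H_N)=0.
\]
\end{proposition}

\begin{proof}
\textbf{Step I:} \emph{Definition.} Fix $0<\epsilon\le1/6$ with $\epsilon\omega(1)\le\log2$. For a real function $\psi$ on $\Z/N\Z$, write $\|x\|_\psi=\|e^{-\psi}x\|_2$, and use the same symbol for the operator norm. Put
\[
\varphi(j)=\epsilon\,\omega(\dist(j,N\Z)),\qquad(Lx)_j=\tfrac12(x_{j-1}+x_{j+1}),\qquad\Theta_N=\tfrac{2\pi}N\Z\cap[-\tfrac\pi2,\tfrac\pi2].
\]
Let $X_N$ be the span of the vectors $(e^{ij\theta})_j$, $\theta\in\Theta_N$, with the Hilbert norm $\|\cdot\|_\varphi$. These are eigenvectors of $L$ with eigenvalues $\cos\theta\in[0,1]$. Let $H_N$ be the matrix of $L|_{X_N}$ in an orthonormal basis. Subadditivity gives
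\begin{equation}\label{eq:phi}
|\varphi(j+k)-\varphi(j)|\le\epsilon\omega(k),\qquad k\ge0.
\end{equation}
In particular $\|H_N\|\le\|L\|_\varphi\le e^{\epsilon\omega(1)}\le2$.

\textbf{Step II:} \emph{Growth of the group.} Suppose that $|\psi(j+1)-\psi(j)|\le\kappa\le1$ for all $j$. The imaginary part of the operator $e^{-\psi}Le^\psi$ has at most two non-zero entries in each row and column, of modulus at most $\frac12\sinh\kappa$. Its norm is therefore at most $2\kappa$, and $\|e^{itL}\|_\psi\le e^{2\kappa|t|}$.

Given $t>0$, let $p=\lceil t\rceil$ and $\psi(j)=p^{-1}\sum_{k=0}^{p-1}\varphi(j+k)$. By \eqref{eq:phi} we have $|\psi-\varphi|\le\epsilon\omega(t)$, and we may take $\kappa=\epsilon\omega(p)/p\le\epsilon\omega(1)\le1$. By \eqref{eq:sub}, $\kappa t\le2\epsilon\omega(t)$. Hence
\[
\|e^{\pm itH_N}\|\le\|e^{\pm itL}\|_\varphi\le e^{2\epsilon\omega(t)}\|e^{\pm itL}\|_\psi\le e^{6\epsilon\omega(t)}\le e^{\omega(t)}.
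\]

\textbf{Step III:} \emph{Growth of the resolvent.} Suppose that $\inf_N\gamma(-1,H_N)>0$. Then there is $C$ such that $|x_0|\le C\|(L+I)x\|_\varphi$ for all $N$ and all $x\in X_N$. By the Riesz representation theorem there are vectors $y^N$ with
\[
\|e^\varphi y^N\|_2\le C,\qquad\sum_jy_j^N\,((L+I)x)_j=x_0\quad(x\in X_N).
\]
Index $y^N$ by $-N/2<j\le N/2$ and extend it by zero to $\Z$. Taking $x=(e^{ij\theta})_j$ gives
\begin{equation}\label{eq:interp}
\sum_jy_j^Ne^{ij\theta}=\frac1{1+\cos\theta},\qquad\theta\in\Theta_N.
\end{equation}
Along a subsequence, $y^N$ converges weakly in $l^2(\Z)$ to some $y$, and $\sum_j|y_j|^2e^{2\epsilon\omega(|j|)}\le C^2$. Let $Y(\theta)=\sum_jy_je^{ij\theta}$, an element of $\mathrm L^2(-\pi,\pi)$.

Take $u\in\mathrm C_c^\infty(-\pi/2,\pi/2)$ and put $u_j=\int u(\theta)e^{ij\theta}d\theta$. Uniformly for $|j|\le N/2$,
\[
\frac{2\pi}N\sum_{\theta\in\Theta_N}u(\theta)e^{ij\theta}=\sum_{k\in\Z}u_{j+kN}=u_j+O(N^{-2}).
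\]
Multiply \eqref{eq:interp} by $2\pi u(\theta)/N$, sum over $\Theta_N$, and pass to the limit. This gives $\int uY=\int u/(1+\cos\theta)$. So $F=(1+\cos\theta)Y-1$ vanishes a.e.\ on $(-\pi/2,\pi/2)$. Since $\omega(|j|+1)\le\omega(|j|)+\omega(1)$, its Fourier coefficients satisfy the hypothesis of Lemma \ref{lem:unique}. Hence $Y=1/(1+\cos\theta)$ a.e.\ on $(-\pi,\pi)$. This function is not square integrable, which is a contradiction.
\end{proof}

The matrices $H_N$ show that $\Omega_\omega$ is not controlled. To rule out every tower of height two, we must also place them inside a single matrix range.

\begin{proof}[Proof of Theorem \ref{thm:C}\,\textup{(ii)}]
The upper bounds follow from Theorem \ref{thm:known}.

\textbf{Step I:} $\prob{\Omega_\omega}\notin\Delta_3^G$. Let $\beta=\min\{1/2,\omega(1)/8\}$ and
\[
B=\begin{pmatrix}0&\beta\\0&1/2\end{pmatrix},\qquad\text{so that}\qquad e^{itB}=\begin{pmatrix}1&2\beta(e^{it/2}-1)\\0&e^{it/2}\end{pmatrix}.
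\]
Then $\|B\|\le1$ and $\|e^{itB}\|\le1+4\beta\min\{|t|,1\}$. By \eqref{eq:sub}, $\omega(t)\ge\frac12\omega(1)\min\{t,1\}$, so $B^{(\infty)}\in\Omega_\omega$. The numerical range of $B$ is a non-degenerate elliptical disc with foci $0$ and $1/2$. It therefore contains $\{|z|\le2\delta\}$ for some $0<\delta\le1/2$. Put
\[
A_N=(\delta H_N)^{(\infty)}\oplus B^{(\infty)},
\]
written in any orthonormal basis. Then $A_N\in\Omega_\omega$, and $A_N\sim B^{(\infty)}$ by Lemma \ref{lem:order}\,(c) and (a). On the other hand,
\[
\dist(-\delta,\spc(A_N))=\delta,\qquad\inf_N\gamma(-\delta,A_N)\le\delta\inf_N\gamma(-1,H_N)=0.
\]
So no control function serves all the $A_N$, and (L$'$) fails. Theorems \ref{thm:B} and \ref{thm:A}\,(iv) give the claim.

\textbf{Step II:} $\prob{\Omega_\omega\cap\Omega_f}\notin\Delta_2^G$. Choose $N_j$ with $\gamma(-1,H_{N_j})\to0$, and let $d_j$ be the size of $H_{N_j}$. Since $f(m)-m\to\infty$, there are disjoint intervals $I_j\subset\N$ with $d_j$ elements such that $f(m)-m\ge d_j$ on $I_j$. For $b\in\{0,1\}^\N$, let $T_b$ have the block $b_j\delta H_{N_j}$ on $I_j\times I_j$ and zeros elsewhere. Then $(I-P_{f(m)})T_bP_m$ and $P_mT_b(I-P_{f(m)})$ vanish for all $m$, so this is a finitary family in $\Omega_\omega\cap\Omega_f$. By \eqref{eq:inf},
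\[
\{b:\dist(-\delta,\spc(T_b))<\delta\}=E_1.
\]
By Lemmas \ref{lem:borel}(a) and \ref{lem:sets}, the problem is not in $\Sigma_2^G$, and hence not in $\Delta_2^G$.
\end{proof}

\section{Examples}\label{sec:examples}

Each position in \eqref{eq:six} is taken by a unitarily invariant additive class. The class $\{0\}$ gives the first and Theorem \ref{thm:C}\,(ii) gives the last. The other four follow.

\begin{example}[Normal operators with spectrum in a given set]
Let $E\subset\C$ be compact with at least two points, and let $\Omega$ consist of the normal operators with spectrum in $E$. Then (C) holds with $g(x)=x$, and $\W_1(A)=\conv\spc(A)$.

If every point of $E$ is an extreme point of $\conv E$, then $\spc(A)=E\cap\W_1(A)$. So (P$'$) holds, and the problem lies in $\Sigma_1^G\setminus\Delta_1^G$. This is the case for the unitary operators.

Otherwise some $\lambda\in E$ is a convex combination of finitely many other points of $E$. Let $B$ be normal with exactly those points as its spectrum. Then $\lambda I\oplus B\sim B$ by Lemma \ref{lem:order}. So (P$'$) fails, and the problem lies in $\Sigma_2^G\setminus\Delta_2^G$.
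\end{example}

\begin{example}[Two limits without a control function]
Let $J_n$ be the nilpotent Jordan block of size $n$, let $\zeta_n=-e^{i/n}$, and put $Q_n=\frac12J_n\oplus\zeta_n$. Let $\Omega$ consist of the operators on $l^2(\N)$ that are unitarily equivalent to direct sums of matrices $Q_n$, with repetitions allowed. Since $\gamma(1/4,Q_n)\to0$ while $\dist(1/4,\spc(Q_n))=1/4$, condition (C) fails.

If $Q_n$ occurs in such a sum $A$, then $\zeta_n\in\W_1(A)$. If it does not occur, then $\operatorname{Re}(\overline{\zeta_n}A)\le cI$ for some $c<1$, so $\zeta_n\notin\W_1(A)$. The matrix range thus determines which $Q_n$ occur, and hence determines the spectrum by \eqref{eq:inf}. The problem lies in $\Pi_2^G\setminus\Delta_2^G$.

Now also allow the scalars $2$, $3$ and $4$ as summands. Then (C) still fails, and (P$'$) fails as in the previous example. Since $\operatorname{Re}\zeta_n<0$, the matrix range still determines which $Q_n$ occur. Members with a given matrix range therefore have at most eight different functions $\gamma(\cdot,A)$, and (L$'$) holds by Lemma \ref{lem:control}. The problem lies in $\Delta_3^G\setminus(\Sigma_2^G\cup\Pi_2^G)$.
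\end{example}

\end{document}
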